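# How Many Easy Coordinates Does It Take? A Phase Transition for Pareto Regret in Adversarial Multi-Objective Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an adversarial multi-objective bandit with $K$ arms, $D$ coordinates and $T$ rounds, and call a coordinate easy if some arm has zero cumulative loss on it. Guan and Xu showed that, for $K\ge4$, one easy coordinate of unknown identity does not lower the order of the minimax Pareto regret. If every coordinate is easy, the regret is bounded. We ask how many easy coordinates are needed. Suppose that at most $b$ coordinates are hard, fix $K\ge4$, and put $\kappa=(D/b)^{1/(K-1)}$.

On the negative side, every policy has worst-case regret at least $\sqrt T\,e^{-O(\kappa\log 2\kappa)}$. A single hard coordinate therefore forces regret of order $\sqrt T$ among any fixed number of easy ones. On the positive side, a new elimination algorithm attains $O(\sqrt T\,e^{-\Omega(\kappa)})$ for $\kappa\le\log T$, whereas committing to one coordinate costs $\Omega(\sqrt T\,b/D)$. Consequently, when $D/b=(\log T)^\alpha$, the minimax regret is $T^{1/2+o(1)}$ for $\alpha<K-1$ and $T^{o(1)}$ for $\alpha>K-1$. If easy coordinates may have loss $T^\gamma$, the latter rate becomes $T^{\min\{\gamma,1/2\}+o(1)}$.

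## 1 Introduction

In a multi-objective bandit, each arm returns a vector of rewards, and outcomes are compared by Pareto dominance (Drugan and Nowé, 2013). In the adversarial model, Pareto regret is the largest margin by which one fixed arm beats the learner on all coordinates at once (Xu and Klabjan, 2023; Guan and Xu, 2026a). Doing well on a single coordinate is enough to keep it small. Scalar bandits become easier when the best arm has small cumulative loss (Allenberg et al., 2006; Lykouris et al., 2018), so one expects coordinates with this property to help.

Guan and Xu (2026a) showed that one such coordinate is of no use if its identity is hidden. For $K\ge4$, the minimax Pareto regret remains of order $\min\{T,\sqrt{KT}\}$ under the promise that some coordinate has a zero-loss arm. This rate does not depend on $D$, and it is attained by optimizing any coordinate chosen before play. At the other extreme, if all coordinates have a zero-loss arm, their elimination rule has regret at most $K-1$.

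The range between these extremes appears not to have been studied. It is the relevant range when there are many objectives, such as one per user, and nearly every user is served well by some arm. Different users may need different arms, and the exceptional users are not known in advance. This leads to our question:

> *How many easy coordinates per hard coordinate does it take to make Pareto regret small?*

The answer is $(\log T)^{K-1+o(1)}$. No constant number suffices, and the number of arms appears in the exponent.

Our main contributions are as follows. We first prove a lower bound that needs only one hard coordinate and holds even with full information. It also shows that, for fixed $K$ and $D$, any unordered profile of coordinate losses in $[0,T/2]$ is as difficult as its *largest* entry. We then give a bandit algorithm that keeps many coordinates in play while eliminating arms. Its regret decreases as a stretched exponential in $D/b$, which no policy committed to one coordinate can achieve. The two bounds share the exponent $1/(K-1)$, and together they locate the transition and give the polynomial rate on both sides of it.

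## 2 Problem Formulation

### 2.1 Setting and notation

Before play, an oblivious adversary fixes loss vectors $\ell^{i,t}\in[0,1]^D$ for all arms $i\in[K]$ and rounds $t\in[T]$. Loss is one minus reward. In round $t$, the learner chooses $a_t$, possibly at random, and observes $\ell^{a_t,t}$. With *full information*, it observes the vectors of all arms. Logarithms are natural unless a base is shown.

### 2.2 Regret

The advantage of arm $i$ on coordinate $d$ and the Pareto regret are

$$
X_{i,d}:=\sum_{t=1}^T\bigl(\ell_d^{a_t,t}-\ell_d^{i,t}\bigr),
\qquad
R_T:=\Bigl[\max_{i\in[K]}\min_{d\in[D]}X_{i,d}\Bigr]_+ .
$$

This is the criterion of Guan and Xu (2026a), written for losses. We say that arm $i$ is *ahead* on $d$ if $X_{i,d}>0$.

### 2.3 Mathematical form of the main question

Let $L_d:=\min_i\sum_t\ell_d^{i,t}$. Given $L_0\ge0$, coordinate $d$ is *easy* if $L_d\le L_0$ and *hard* otherwise. For an integer $1\le b<D$, let $\mathcal C(b,L_0)$ be the class of loss sequences with at most $b$ hard coordinates. Define

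$$
\mathcal V_{K,D,T}(b,L_0):=\inf_{\mathcal A}\ \sup_{\ell\in\mathcal C(b,L_0)}\mathbb E_{\mathcal A}[R_T],
\qquad
\kappa:=(D/b)^{1/(K-1)} .
$$

The policy $\mathcal A$ may know $b$ and $L_0$, but it does not know which coordinates are easy. The zero-loss problem of Guan and Xu (2026a) is the case $b=D-1$, $L_0=0$. We study how the value falls as $D/b$ grows.

## 3 Lower Bound Analyses

We begin with $L_0=0$ and $b=1$, and outline the construction before stating the results. The proofs are in Appendix A.2.

Call an arm a *witness* of a coordinate if it has had no loss there so far. The adversary wants two arms to be ahead on all coordinates but one, while each of those coordinates keeps a witness. It can then play a hard scalar problem between these two arms on the last coordinate.

The basic step takes $K$ groups of coordinates and gives loss to arm $j$ on the $j$th group. Whatever the learner plays, it falls behind on some group. That group is set aside and replaced by a new one. After $O(Kq)$ steps, the number of remaining coordinates has been divided by $q$, and each has lost at most one witness. A coordinate can afford to lose $K-1$ witnesses, so about $q^{K-1}$ coordinates can be reduced to one in $O(K^2q)$ steps. An oblivious adversary must guess the outcomes of these steps, which costs a factor exponentially small in their number, up to a logarithm in the exponent.

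The difficulty is that different arms are ahead on different groups. For example, uniform play is never behind all the arms on any coordinate. We therefore maintain a single *leader* arm that is ahead on everything set aside. The learner can stall the process by playing the leader. We respond by giving the leader some loss on the coordinates set aside, so that stalling puts the other arms ahead there and lets us change the leader.

**Theorem 1 (Zero-loss lower bound).** *Let $K\ge4$, $T\ge1$, $1\le b<D$ and $q=\lceil\kappa\rceil$. Even with full information,*

$$
\mathcal V_{K,D,T}(b,0)\ \ge\ \sqrt T\,\exp\bigl(-160K^2q\log(Kq)\bigr).
$$

When $L_0>0$, the adversary can instead scale the construction down and ignore witnesses. Then $O(K\log(2D/b))$ steps suffice.

**Theorem 2 (Lower bound for every $L_0$).** *Under the same conditions, let $\nu=\lceil\log_2(D/b)\rceil$. Even with full information,*

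$$
\mathcal V_{K,D,T}(b,L_0)\ \ge\ \min\{L_0,\sqrt T\}\,\exp\bigl(-320K\nu\log(K\nu)\bigr).
$$

The dependence on $L_0$ is linear, in contrast to the square-root dependence in scalar bandits. Theorem 1 also applies when all the coordinate losses are known up to their order.

**Corollary 3 (Permutation).** *Let $K\ge4$, $D\ge2$ and $\lambda\in[0,T/2]^D$, with $\lambda_{\max}:=\max_d\lambda_d\ge1$. Over the sequences for which $(L_1,\dots,L_D)$ is a permutation of $\lambda$, the minimax expected Pareto regret is at least $c_{K,D}\sqrt{\lambda_{\max}}$, where $c_{K,D}>0$ depends only on $K$ and $D$.*

GREEN-IX on any fixed coordinate has expected Pareto regret $O(\sqrt{K\lambda_{\max}\log(KT)}+K\log(KT))$ (Lykouris et al., 2018; Guan and Xu, 2026a, Table 1). For fixed $K$ and $D$, the corollary is therefore tight up to logarithms.

Policies that commit to a coordinate face a stronger bound.

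**Proposition 4 (Committing to a coordinate).** *Let $K\ge3$ and $T\ge K^2$. Suppose a policy selects a coordinate before play, possibly at random, and uses feedback only from that coordinate. Then $\mathbb E[R_T]\ge b\sqrt T/(480KD)$ on some sequence in $\mathcal C(b,0)$.*

**Relation to existing lower bounds.** The plan of following a short prefix by a hard scalar suffix is due to Guan and Xu (2026a). Their prefix is one conflict between two coordinates. Copying these coordinates covers $b\ge D/2$, with a better dependence on $K$ than ours, but does not reach smaller $b$. Their permutation bound concerns one family of profiles, in which $D-1$ entries are at least $T/2$.

## 4 Algorithms and Upper Bound Analyses

By Proposition 4, a policy that matches Theorem 1 must use many coordinates. Ours keeps its own cumulative loss small on at least one coordinate, without deciding in advance which. This is sufficient, and it leaves a safe fallback.

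**Lemma 5 (Reduction).** *Suppose that at a stopping time the learner can name a coordinate $d$ on which its cumulative loss is at most $H'$. If play ends then, $R_T\le H'$. Otherwise, running Poly-INF on $d$ for the remaining rounds gives conditional expected Pareto regret at most $H'+10\sqrt{KT}$.*

### 4.1 Eliminating one arm at a time

The algorithm keeps a set $A$ of arms and a set $S$ of coordinates. In each stage, it looks for an arm $i\in A$ and a large subset of $S$ on which $i$ has been seen to lose more than $L_0$, while the learner has lost little. It restricts $S$ to that subset and deletes $i$. After $K-1$ stages, one arm and $b+1$ coordinates remain. One of these coordinates is easy, and its good arm must be the remaining one.

A stage consists of trials, each of which favors a random arm $J$. Among the next easy coordinates on which losses appear, at least a $1/K$ fraction share a good arm. If that arm is $J$, the learner loses little on them. A failed trial uses up only a small part of $S$. Each of the $K-1$ stages can thus afford a number of trials proportional to $\kappa$.

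### 4.2 Exploring under bandit feedback

The learner must also observe the losses of the arms that it does not favor. Too little exploration misses these losses, and too much incurs them. Each trial therefore guesses one of $\Lambda$ exploration rates as well. Algorithm 1 in Appendix A.3 gives the details.

**Theorem 6 (Upper bound).** *Let $K\ge2$, $1\le b<D$ and $L_0\ge0$, and let $\Lambda\ge1$ be an integer. On every sequence in $\mathcal C(b,L_0)$, Algorithm 1 satisfies*

$$
\mathbb E[R_T]\ \le\ 140K^3(L_0+1)\,T^{1/\Lambda}+20K\sqrt{KT}\,\exp\Bigl(-\frac{\kappa}{20K^3\Lambda^2}\Bigr).
$$

Combining the lower and upper bounds answers the main question.

**Theorem 7 (Minimax rate).** *Fix $K\ge4$. There are constants $c_K,C_K>0$ such that the following hold for $T\ge2$.*

*(a) If $\kappa\le\log T$, then*

$$
\sqrt T\,e^{-C_K\kappa\log(2\kappa)}\ \le\ \mathcal V_{K,D,T}(b,0)\ \le\ C_K\sqrt T\,e^{-c_K\kappa}.
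$$

*(b) Let $T\to\infty$ with $D/b=(\log T)^{\alpha+o(1)}$ and $L_0+1=T^{\gamma+o(1)}$, where $\alpha\ge0$ and $\gamma\in[0,1]$. Then*

$$
\mathcal V_{K,D,T}(b,L_0)=
\begin{cases}
T^{1/2+o(1)}, & \alpha<K-1,\\[2pt]
T^{\min\{\gamma,\,1/2\}+o(1)}, & \alpha>K-1.
\end{cases}
$$

*(c) If $\kappa\ge C_K\log^3T$, then $\mathcal V_{K,D,T}(b,L_0)\le C_K(L_0+1)$.*

By Proposition 4, a policy committed to one coordinate has worst-case regret at least $T^{1/2-o(1)}$ for every $\alpha$. It therefore misses the transition entirely.

**Extension to the full-information setting.** Full information removes the need to explore. The threshold is unchanged, and the regret is then $O_K(L_0+1)$ as soon as $\kappa\ge10K^3\log T$.

**Theorem 8 (Full information).** *For $K\ge2$, $1\le b<D$ and $L_0\ge0$, there is a full-information policy that satisfies, on $\mathcal C(b,L_0)$,*

$$
\mathbb E[R_T]\le140K^3(L_0+1)+20K\sqrt{KT}\,e^{-\kappa/(20K^3)}.
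$$

## 5 Conclusions and Future Work

The number of coordinates does not affect the minimax rate when only the smallest coordinate loss is constrained. It becomes decisive once the number of hard coordinates is constrained. For fixed $K\ge4$, easy coordinates give a polynomial improvement when they outnumber the hard ones by a factor $(\log T)^{K-1+o(1)}$.

Some gaps remain. The exponents in Theorem 7(a) differ by a factor $\log(2\kappa)$, and we have not optimized their dependence on $K$. Under bandit feedback with $L_0=0$, we prove regret $T^{o(1)}$ for $\alpha>K-1$, but bounded regret only for $\alpha>3(K-1)$. Finally, our algorithm takes $b$ and $L_0$ as inputs, and we leave adaptation to them open.

## A Technical appendices

Appendix A.1 discusses related work, and Appendix A.2 proves the lower bounds. Appendices A.3 and A.4 specify and analyze the algorithm. Appendix A.5 proves Theorem 7.

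### A.1 Related work

**Multi-objective bandits.** Xu and Klabjan (2023) bound adversarial Pareto regret through one coordinate chosen before play. Guan and Xu (2026a) determine the minimax rate for $K\ge4$ given $\min_dL_d$. In addition to their prefix-and-suffix plan, we reuse their one-round instance, their padding by common losses, and their second-moment estimate for the suffix. The free move in Phase C below is a version of their two-coordinate conflict. In the stochastic model, with a different regret, one easy objective can be exploited (Guan and Xu, 2026b).

**Small losses and several losses.** Scalar regret grows as the square root of the best arm's loss, up to logarithms (Lykouris et al., 2018; Gerchinovitz and Lattimore, 2016). Blum et al. (2018) and Blum and Shao (2020) prove that guarantees for several losses can be incompatible, using adversaries that change which expert suffers loss between phases. Our treatment of a stalling learner is in that spirit. We must also preserve a zero-loss arm on all coordinates but one.

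**Randomized online selection.** Awerbuch et al. (1996) use random commitments to succeed with high probability against an oblivious adversary. Our choice of exploration rate is an instance of the classify-and-randomly-select method of Awerbuch et al. (1994).

### A.2 Lower-bound analysis

All arguments in this subsection allow full information.

#### A.2.1 Two scalar instances

In the first round, give a uniformly random arm loss $0$ and the other arms loss $1$ on every coordinate. Give no loss afterwards. Every coordinate is easy, so for $K\ge4$,

$$
\mathcal V_{K,D,T}(b,L_0)\ge1-1/K\ge3/4. \tag{1}
$$

**Lemma 9 (Coin-flipping suffix).** *For $N\ge1$ rounds, give two arms the scalar losses $(1\pm\epsilon_t)/2$, where the $\epsilon_t$ are independent uniform signs. Give every other arm loss $1/2$. Let $Z$ be the learner's loss minus that of the better of the two arms. After any earlier history, $\mathbb P\{Z\ge\sqrt N/8\}\ge1/40$.*

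*Proof.* Let $\Sigma=\sum_t\epsilon_t$. Then $Z=|\Sigma|/2+Y$, where $Y$ is a sum of $N$ martingale differences bounded by $1/2$. Since $\mathbb E\Sigma^2=N$ and $\mathbb E\Sigma^4\le3N^2$, Hölder's inequality gives $\mathbb E|\Sigma|\ge\sqrt{N/3}$. Hence $\mathbb EZ\ge\sqrt{N/12}$, and also $\mathbb EZ^2\le N$. If $p$ is the probability in question, Cauchy–Schwarz gives $\sqrt{N/12}\le\sqrt N/8+\sqrt{Np}$. Thus $p\ge1/40$. ∎

#### A.2.2 An adaptive prefix

Fix integers $K\ge4$, $q\ge2$ and $r\ge0$, and put

$$
D'=(K-1)q^{r+1},\qquad M=2K(r+1)q,\qquad n=(8KM)^4 .
$$

We first describe an adaptive adversary on $D'$ coordinates in rescaled units. Rounds are grouped into blocks of equal length, and each block has duration $1/n$. A *move* consists of between $1$ and $n$ blocks, during which every arm accumulates loss at a constant rate on each coordinate.

For a given move, let $\tau\le1$ be its duration and $y_i$ the time spent on arm $i$. Write $y(B)=\sum_{i\in B}y_i$. Here $X_{i,d}$ denotes the advantage accumulated so far.

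**Proposition 10 (Adaptive prefix).** *There is a deterministic adaptive adversary that makes at most $M$ moves and whose decision tree has at most $n^{2M}$ leaves. Its loss rates are at most $n^M$, and each arm's total loss on each coordinate is at most $3n^M$. Each leaf specifies one of the following:*

- *(E1) an arm $i$ with $X_{i,d}\ge1$ for every $d$;*
- *(E2) a coordinate $d^\star$ and two arms $i$, each with $X_{i,d}\ge1$ for all $d\ne d^\star$ and $X_{i,d^\star}\ge-2n^M$.*

*If $r\le K-2$, all coordinates but at most one end with a witness. In case (E2), the only possible exception is $d^\star$.*

*Proof.* We define the state, the two kinds of move, and four phases. All ties are broken by a fixed rule.

**State.** Each coordinate is *active*, *pooled* or *parked*. Initially all are active. Parked coordinates receive no loss. The adversary keeps a leader $c$, initially arm $1$, and a number $\rho$, initially $1/(2K)$. Every pooled coordinate has a weight $w_d\ge0$ and satisfies

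$$
X_{c,d}\ge1+\rho w_d,\qquad X_{i,d}\ge1+\rho w_d-w_d\quad\text{for all }i. \tag{2}
$$

Decreasing $\rho$ preserves (2). The pool is *clean* if all its weights are zero. In that case (2) holds for every choice of leader. The leader changes only when the pool is clean.

The number $\rho$ will be multiplied by $1-1/(2M)$ at most $M$ times and divided by $8KM$ at most twice. Therefore $\delta:=\rho/(4M)$ is always at least $\frac12(8KM)^{-3}$, which gives

$$
3/n\le\delta/(2K). \tag{3}
$$

**Charging and pooling.** In move $k$, put $s=n^k$. Each active coordinate $d$ is *charged* on a set $B_d$ of arms, which is empty unless specified. This means that the arms in $B_d$ have loss rate $s$ on $d$ and the others have rate $0$. Before the move, $X_{i,d}\ge-\sum_{1\le j<k}n^j\ge-2s/n$. Since $s\ge n$, after the move

$$
X_{i,d}\ \ge\ 1+s\bigl(y(B_d)-\tau\mathbf 1\{i\in B_d\}-3/n\bigr). \tag{4}
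$$

Consequently, $d$ satisfies (2) with $w_d=\tau s$, and may be pooled, whenever

$$
c\notin B_d\quad\text{and}\quad y(B_d)\ge\rho\tau+3/n. \tag{5}
$$

A coordinate will be parked only after a move with $y(B_d)\ge\delta/K$, where $\delta$ takes its value at the start of that move. By (3) and (4), it then has $X_{i,d}\ge1$ for all $i\notin B_d$.

To *release* the parked coordinates, we divide $\rho$ by $8KM$ and pool them. The new $\rho$ is at most $\delta/(2K)$ for every earlier value of $\delta$. By (3), each parked coordinate then satisfies (5) for the move in which it was parked, provided that $c\notin B_d$.

**Free moves.** A *free move* is made only when the pool is clean. It has duration $1$ and gives no loss to pooled coordinates. The most played arm $j$ has $y_j\ge1/K\ge\rho+3/n$. Hence a coordinate with $j\in B_d$ can be pooled, with any arm outside $B_d$ as the new leader.

**Presses.** A *press* is made only when the pool is not clean. On each pooled coordinate $d$, it gives the leader loss rate $w_d$ and the other arms rate $0$. Put $\rho'=\rho-2\delta$. The press is *interrupted* at the first block end at which

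$$
\tau-y_c\ge\rho'\tau+\delta. \tag{6}
$$

If this never happens, it ends at $\tau=1$. Inequality (6) failed one block before the end, so in either case

$$
\tau-y_c\le\rho'\tau+\delta+1/n\le\rho'\tau+2\delta .
$$

During the press, $X_{c,d}$ falls by $(\tau-y_c)w_d$ and every other $X_{i,d}$ rises by $y_cw_d$. With $w_d'=(1-\tau)w_d$, we obtain

$$
\begin{aligned}
X_{c,d}&\ge1+\bigl(\rho-(\tau-y_c)\bigr)w_d\ \ge\ 1+\rho'w_d',\\
X_{i,d}&\ge1+\bigl(\rho-(\tau-y_c)\bigr)w_d-(1-\tau)w_d\ \ge\ 1+\rho'w_d'-w_d' .
\end{aligned}
$$

We replace $\rho$ by $\rho'$ and $w_d$ by $w_d'$, so that (2) is preserved. An uninterrupted press leaves the pool clean. When we describe the outcome of a press below, $\delta$ is the value used in (6).

**Phase A: reducing to $(K-1)q$ active coordinates.** In this phase the leader stays in $\{1,2\}$. There are $r$ levels. At each level, split the active coordinates into $(K-1)q$ groups of equal size. There are $K$ seats, indexed by the arms, and a seated group keeps its seat while it is active. As long as at least $K$ groups are active, fill the vacant seats and make the following move.

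- If the pool is clean, make a free move that charges the group in each seat $j$ on $\{j\}$. For the most played arm $j$, pool the group in seat $j$, with a leader in $\{1,2\}\setminus\{j\}$.
- Otherwise make a press that charges the group in each seat $j\ne c$ on $\{j\}$. Suppose it is interrupted. If some $j\ge3$ has $y_j\ge\delta/K$, park the group in seat $j$. If not, (6) shows that the arm $c'\in\{1,2\}\setminus\{c\}$ has $y_{c'}\ge\rho'\tau+\delta/K$. Pool the group in seat $c'$ by (5).

A level ends with $K-1$ active groups, so it divides the number of active coordinates by $q$. After $r$ levels, $(K-1)q$ remain. Release the parked coordinates, which is allowed because each was parked with $B_d=\{j\}$ for some $j\ge3$.

Each level charges a coordinate on at most one arm. If $r\le K-2$, every active coordinate therefore has at least two witnesses, and we let $V_d$ be a pair of them. If $r>K-2$, let $V_d$ be any pair of arms.

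**Phase B: finding a common arm.** Repeat the following until the phase ends.

- If the pool is clean and the pairs $V_d$ of the active coordinates share an arm $z$, choose a leader $c\ne z$ and end the phase.
- If the pool is clean and they share no arm, make a free move with $B_d=[K]\setminus V_d$ for all active $d$. The most played arm lies in some $B_d$. Pool one such coordinate, with a leader in $V_d$.
- Otherwise make a press with $B_d=[K]\setminus(V_d\cup\{c\})$ for all active $d$. If it is interrupted, some $z\ne c$ has $y_z\ge\delta/K$. In that case, park every active coordinate with $z\notin V_d$, release these coordinates, and end the phase.

If no active coordinate remains, the leader gives (E1) and we stop. Otherwise, $z\in V_d$ for every active $d$. The leader differs from $z$ now, and it will do so from here on.

**Phase C: reducing to one active coordinate.** There are two seats, I and II, and a seated coordinate keeps its seat while it is active. As long as at least two coordinates are active, fill both seats and make the following move. Let $\{z,v\}$ be the pair of the coordinate in seat II.

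- If the pool is clean, choose distinct arms $c_1,c_2\notin\{z,v\}$, which is possible because $K\ge4$. Make a free move that charges seat I on $[K]\setminus\{z,c_1\}$ and seat II on $\{z,c_1\}$. If the most played arm is in the first set, pool the coordinate in seat I with leader $c_1$. Otherwise pool the one in seat II with leader $c_2$.
- Otherwise make a press that charges seat I on $[K]\setminus\{z,c\}$ and seat II on $\{z\}$. Suppose it is interrupted. If $y_z\ge\delta/K$, park the coordinate in seat II. If not, (6) gives $y([K]\setminus\{z,c\})\ge\rho'\tau+\delta/K$, and we pool the coordinate in seat I.

The coordinates parked in this phase are never released. They satisfy $X_{i,d}\ge1$ for every $i\ne z$.

**Phase D: the last coordinate.** Let $d^\star$ be the remaining active coordinate. If the pool is not clean, make a press with $B_{d^\star}=[K]\setminus\{c\}$. If this press is interrupted, (3), (4) and (6) give $X_{c,d^\star}\ge1$, so the leader gives (E1).

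In every other case the pool ends clean, and every arm $i\ne z$ has $X_{i,d}\ge1$ for all $d\ne d^\star$. Moreover, $X_{i,d^\star}\ge-\sum_{k\le M}n^k\ge-2n^M$. This gives (E2).

**Counting.** The first move is free, and an uninterrupted press can only be followed by a free move. So at most half of the moves are uninterrupted presses. Each other move deactivates a group in Phase A, deactivates a coordinate in Phase B or C, or ends Phase B or D. The number of moves is therefore at most

$$
2\bigl(r(K-1)q+(K-1)q+2\bigr)\le M.
$$

A move has at most $n$ possible durations, each followed by at most $K$ possible decisions. Hence there are at most $(nK)^M\le n^{2M}$ leaves.

All rates are at most $n^M$. On a given arm and coordinate, the charges total at most $2n^M$. The presses total at most the coordinate's initial weight, which is at most $n^M$.

**Witnesses.** Let $r\le K-2$. The leader cannot change while any weight is positive. Thus all the loss that a coordinate receives after being pooled falls on one arm, namely the leader at the time it was pooled.

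A coordinate deactivated in Phase A or B has at least two witnesses at that time, so it keeps one. A coordinate in seat I keeps $z$, which is never charged there and is never the leader. A coordinate in seat II keeps $v$, since $v$ is never charged there and the coordinate can only be pooled with leader $c_2\ne v$. Only $d^\star$ can lose all its witnesses, which can happen in Phase D. ∎

#### A.2.3 Making the adversary oblivious

**Lemma 11.** *Let $\theta\in(0,1]$, and suppose that $D\le bD'$ and $\sqrt T>n^{4M}/2$. For every policy there is a fixed loss sequence with*

$$
\mathbb E[R_T]\ge\theta\sqrt T\,n^{-4M}
$$

*on which all but at most $b$ coordinates have $L_d\le\theta\sqrt T$. If $r\le K-2$, all but at most $b$ coordinates have $L_d=0$.*

*Proof.* Let each of the $D$ coordinates copy one of the $D'$ coordinates of Proposition 10, using each of the latter at most $b$ times. Repeating coordinates leaves $R_T$ unchanged, and omitting coordinates cannot decrease it. It therefore suffices to treat $D=D'$ and $b=1$.

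Use blocks of $h=\lfloor\sqrt T/(36n)\rfloor\ge1$ rounds, so that

$$
\sqrt T/72\le nh\le\sqrt T/36 .
$$

The prefix takes at most $Mnh\le T/2$ rounds. Let the loss per round be $\theta n^{-M}$ times the rate, which lies in $[0,1]$. One rescaled unit of loss then equals $u=\theta nh\,n^{-M}$. Every arm's prefix loss on every coordinate is at most $3\theta nh\le\theta\sqrt T$.

Run the policy against the adaptive adversary. Some leaf is reached with probability at least $n^{-2M}$. Fix the loss prefix belonging to that leaf. Every random seed that reaches this leaf produces the same actions against the fixed prefix. The conclusion of the leaf therefore holds against the fixed prefix with probability at least $n^{-2M}$.

If the leaf has type (E1), give no further loss. Then $R_T\ge u$ on this event.

If it has type (E2), use the remaining $N\ge T/2$ rounds for the instance of Lemma 9 on $d^\star$, with the two specified arms. Give no loss on the other coordinates. With conditional probability at least $1/40$, one of the two arms gains at least $\sqrt N/8\ge\sqrt T/12\ge3nh$ on $d^\star$. Its advantage there was at least $-2nh$, so it ends at least $nh\ge u$. Again $R_T\ge u$.

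Averaging over the signs gives a deterministic sequence with

$$
\mathbb E[R_T]\ge\frac{n^{-2M}u}{40}\ge\frac{\theta\sqrt T\,n^{-3M}}{2880}\ge\theta\sqrt T\,n^{-4M}.
$$

The suffix affects only $d^\star$, so the claims about $L_d$ follow from Proposition 10. ∎

#### A.2.4 Proofs of the results in Section 3

*Proof of Theorem 1.* Take $r=K-2$, $q=\lceil\kappa\rceil\ge2$ and $\theta=1$. Then $D'\ge D/b$, $M\le2K^2q$ and $8KM\le(Kq)^5$. Hence

$$
\log n^{4M}=16M\log(8KM)\le160K^2q\log(Kq).
$$

If $\sqrt T>n^{4M}/2$, apply Lemma 11. Otherwise the claimed bound is at most $1/2$, and (1) applies. ∎

*Proof of Theorem 2.* Assume $L_0>0$. Take $q=2$, $r=\nu-1$ and $\theta=\min\{1,L_0/\sqrt T\}$. Then $D'\ge D/b$, $M=4K\nu$ and $8KM\le(K\nu)^5$. Hence $\log n^{4M}\le320K\nu\log(K\nu)$. Apply Lemma 11 or (1) as before. ∎

*Proof of Corollary 3.* Put $T'=\lfloor\lambda_{\max}\rfloor\ge\lambda_{\max}/2$. Apply Theorem 1 with $b=1$ to the first $T'$ rounds of the policy. In the resulting sequence, at most one coordinate has positive minimum loss, and that loss is at most $T'$. Assign the entries of $\lambda$ to the coordinates so that such a coordinate receives $\lambda_{\max}$.

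In the remaining $T-T'\ge T/2$ rounds, give all arms equal losses that bring each $L_d$ to its assigned value. No $X_{i,d}$ changes. ∎

*Proof of Proposition 4.* Some set $B$ of $b$ coordinates contains the selected coordinate with probability at least $b/D$. Give no loss on $B$ in the first $\lfloor T/2\rfloor$ rounds. When the selected coordinate is in $B$, the play does not depend on the other coordinates. So there is an arm $j$ such that, with probability at least $b/(KD)$, the selected coordinate is in $B$ and $j$ is played most often in these rounds.

Outside $B$, give arm $j$ loss $1$ in these rounds, and give no other loss. On the event above, every other arm is ahead outside $B$ by at least $\lfloor T/2\rfloor/K\ge\sqrt T/3$. In the remaining rounds, use the instance of Lemma 9 identically on all of $B$, with two arms other than $j$. Then $R_T\ge\sqrt T/12$ with probability at least $b/(40KD)$. Averaging over the signs completes the proof. ∎

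### A.3 Algorithm specification

Within a stage, let $\widehat L_{i,d}$ be the loss that the learner has incurred on coordinate $d$ in the rounds of that stage in which it played $i$. The *stage loss* of $d$ is $\sum_i\widehat L_{i,d}$. A coordinate $d\in S$ is *marked by arm $i$* if $\widehat L_{i,d}>L_0$, and *marked* if some arm has marked it. It is *spoiled* if its stage loss exceeds the threshold $H$ below.

**Algorithm 1 (Staged arm elimination).** Given $K,D,T,b,L_0$ and $\Lambda$, set

$$
\beta=T^{1/\Lambda},\quad H=140K^2\beta(L_0+1),\quad
g=\Bigl\lfloor\Bigl(\frac D{b+1}\Bigr)^{1/(K-1)}\Bigr\rfloor,\quad
m=\Bigl\lfloor\frac g{5K^2\Lambda}\Bigr\rfloor .
$$

Let $A=[K]$, and let $S$ be any set of $(b+1)g^{K-1}$ coordinates. Follow these steps until round $T$.

1. If $|A|=1$, play that arm in all remaining rounds. Otherwise start a stage: set $x=|S|/g$ and reset every $\widehat L_{i,d}$ to zero.
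2. If $m$ trials have failed in this stage, *fall back*: choose an unmarked coordinate of $S$ and run Poly-INF on it in all remaining rounds.
3. Otherwise start a trial. Draw $(J,k)$ uniformly from $A\times\{0,\dots,\Lambda-1\}$.
4. In each round of the trial, independently, play a uniform arm of $A$ with probability $\beta^{-k}$, and play $J$ otherwise. Then make these tests in order.
   - If some arm $i$ has marked at least $x$ unspoiled coordinates, the stage *succeeds*. Replace $S$ by $x$ of them, delete $i$ from $A$, and go to step 1.
   - If at least $4K^2\Lambda x$ coordinates that were unmarked at the start of the trial are now marked, the trial *fails*. Go to step 2.

In every stage, $x$ is an integer and $x\ge b+1$.

### A.4 Upper-bound analysis

We use one external result. For $K\ge2$ and every horizon $N$, there is a scalar bandit policy whose regret has expected positive part at most $10\sqrt{KN}$ on every fixed sequence of losses in $[0,1]$. For $N\ge81K$, this is Poly-INF with scale $N$. The bound is derived by Guan and Xu (2026a) from Theorem 18 of Audibert and Bubeck (2010). For $N<81K$, any policy satisfies it.

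*Proof of Lemma 5.* We have $R_T\le[\max_iX_{i,d}]_+$. Losses are nonnegative, so the rounds up to the stopping time contribute at most $H'$ to each $X_{i,d}$. Given the history, the remaining losses on $d$ form a fixed sequence, to which the scalar bound applies. ∎

The success test in step 4 ensures the following.

$$
\text{Until a stage succeeds, fewer than }Kx\text{ coordinates are both marked and unspoiled.} \tag{7}
$$

Also, every deleted arm has total loss greater than $L_0$ on every coordinate of the current $S$. Hence

$$
\text{each easy }d\in S\text{ has an arm }J_d\in A\text{ with total loss at most }L_0\text{ on }d. \tag{8}
$$

**Lemma 12 (A coordinate with small loss).** *Step 2 always finds an unmarked coordinate, and the learner's cumulative loss on it is at most $KH$. If the algorithm never falls back, its final loss on some coordinate is at most $KH$.*

*Proof.* An unmarked coordinate has stage loss at most $KL_0$. Since $KL_0+1\le H$, it is still unspoiled at the end of the round in which it becomes marked. By (7), a round without success newly marks fewer than $Kx$ coordinates. A trial without success therefore newly marks fewer than $4K^2\Lambda x+Kx\le5K^2\Lambda x$ coordinates.

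There are at most $m$ trials, and $5K^2\Lambda xm\le gx=|S|$. So an unmarked coordinate exists for as long as the stage has not succeeded. The learner's loss on it is at most $H$ in each completed stage and at most $KL_0\le H$ in the current one. This covers a fallback, and also the case in which play ends during a stage.

If all $K-1$ stages succeed, then $|S|=b+1$, so some $d\in S$ is easy. By (8), the remaining arm is $J_d$. The learner's total loss on $d$ is at most $(K-1)H+L_0\le KH$. ∎

**Lemma 13 (One trial).** *Given any history before a trial, the trial fails with probability at most $1-1/(2K\Lambda)$.*

*Proof.* Let $F\subseteq S$ be the set of coordinates that are unmarked at the start of the trial, and put $\sigma=32K(L_0+1)$. Let $Y_d(t)$ be the largest total loss of an arm of $A$ on $d$, counted from the first round of the trial through round $t$. Let $t^\star$ be the first round at which at least $3K^2\Lambda x$ coordinates of $F$ have $Y_d(t)\ge\sigma$. The adversary is oblivious, so $t^\star$ does not depend on the random choices made in the trial.

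*The trial cannot fail before $t^\star$.* A coordinate of $F$ with $Y_d(t)<\sigma$ has stage loss at most $KL_0+K\sigma\le H$, so it is unspoiled. By (7), at any round $t<t^\star$ without success, fewer than $3K^2\Lambda x+Kx\le4K^2\Lambda x$ coordinates of $F$ are marked. In particular, if $t^\star$ does not exist, the trial cannot fail. Assume from now on that it exists.

*One pair $(J,k)$ suits many coordinates.* Since $b<x$, at least $2K^2\Lambda x$ easy coordinates of $F$ satisfy $\sigma\le Y_d(t^\star)\le T=\beta^\Lambda$. Each has an arm $J_d$ as in (8), and an index $k_d\in\{0,\dots,\Lambda-1\}$ with

$$
\sigma\beta^{k_d}\le Y_d(t^\star)\le\sigma\beta^{k_d+1}.
$$

Some set $Q$ of at least $2Kx$ of these coordinates shares the same pair $(J_d,k_d)$. The trial draws this pair with probability at least $1/(K\Lambda)$. Condition on this event, and draw the trial's actions through round $t^\star$ in advance.

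*Most of $Q$ is marked and unspoiled.* Fix $d\in Q$. The expected loss of these actions on $d$ is at most

$$
L_0+\beta^{-k}Y_d(t^\star)\le L_0+\sigma\beta\le(H-KL_0)/8 .
$$

By Markov's inequality, they spoil $d$ with probability at most $1/8$.

Now take an arm that attains $Y_d(t^\star)$. The loss incurred on $d$ while playing it is a sum of independent variables in $[0,1]$. Its mean satisfies

$$
\mu\ge\beta^{-k}Y_d(t^\star)/K\ge32(L_0+1),
$$

and its variance is at most $\mu$. By Chebyshev's inequality, it is at most $\mu/2$ with probability at most $4/\mu\le1/8$. Otherwise it exceeds $L_0$, and $d$ is marked.

Thus each $d\in Q$ is marked and unspoiled at $t^\star$ with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ this holds for at least $|Q|/2\ge Kx$ coordinates. By (7), the stage then succeeds at or before $t^\star$. Success is tested first, so the trial does not fail. ∎

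*Proof of Theorem 6.* Since $b+1\le2b$, we have $g\ge\kappa/2-1$. Also $m\ge g/(5K^2\Lambda)-1$. By Lemma 13 and a union bound over the stages, the algorithm falls back with probability at most

$$
(K-1)e^{-m/(2K\Lambda)}
\le(K-1)\exp\Bigl(\frac14+\frac1{80}-\frac{\kappa}{20K^3\Lambda^2}\Bigr)
\le2K\exp\Bigl(-\frac{\kappa}{20K^3\Lambda^2}\Bigr).
$$

Lemmas 5 and 12 give $\mathbb E[R_T]\le KH+10\sqrt{KT}\cdot\mathbb P\{\text{fallback}\}$, which is the claim. ∎

*Proof of Theorem 8.* Make three changes to Algorithm 1:

- Set $\Lambda=1$ and $H=140K^2(L_0+1)$.
- Play $J$ in every round of a trial.
- Let an arm $i\in A$ mark $d$ once its total loss on $d$ during the stage exceeds $L_0$, whether or not it was played.

Statements (7) and (8) and Lemma 12 hold with the same proofs.

In a trial, define $F$ as before. Let $t^\star$ be the first round at which at least $4K^2x$ coordinates of $F$ would be marked if the stage continued. This round does not depend on $J$, and the trial cannot fail before it. If it exists, at least $K^2x$ of these coordinates are easy, so at least $Kx$ share an arm $J_d$.

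With probability at least $1/K$, the trial draws that arm. These coordinates then have stage loss at most $KL_0+L_0\le H$, and the stage succeeds by (7). The conclusion of Lemma 13 therefore holds with $\Lambda=1$, and the proof of Theorem 6 applies. ∎

### A.5 Proof of the minimax theorem

*Proof of Theorem 7.* (a) The lower bound follows from Theorem 1, since $\lceil\kappa\rceil\le2\kappa$. For the upper bound, take $\Lambda=4$ in Theorem 6. When $\kappa\le\log T$, we have $T^{1/4}\le\sqrt T\,e^{-\kappa/4}$, so both terms have the required form.

(b) Lemma 5, applied before the first round, always gives $\mathcal V_{K,D,T}(b,L_0)\le10\sqrt{KT}$. If $\alpha<K-1$, then $\kappa\log(2\kappa)=o(\log T)$. Theorem 1 and the inclusion $\mathcal C(b,0)\subseteq\mathcal C(b,L_0)$ give the matching lower bound $T^{1/2-o(1)}$.

If $\alpha>K-1$, then $\kappa/\log T\to\infty$. For every fixed $\Lambda$, the second term in Theorem 6 tends to zero, so the value is at most $T^{\gamma+1/\Lambda+o(1)}$. Since $\Lambda$ is arbitrary, the value is at most $T^{\min\{\gamma,1/2\}+o(1)}$. For $\gamma>0$, Theorem 2 gives the matching lower bound, because $\nu=O(\log\log T)$. For $\gamma=0$, use (1).

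(c) Take $\Lambda=\lceil\log_2T\rceil$, so that $T^{1/\Lambda}\le2$. For $C_K$ large enough, $\kappa\ge10K^3\Lambda^2\log T$. Theorem 6 then gives

$$
\mathcal V_{K,D,T}(b,L_0)\le280K^3(L_0+1)+20K^{3/2}. \qquad\blacksquare
$$
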